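# Learning MDPs with Partially Adversarial Transitions from Fewer Episodes Than Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic MDPs with $S$ states, $A$ actions and horizon $H$, in which an adversary chooses all losses and the transitions at $\Lambda$ fixed steps. The known bounds on regret against history-dependent policies become informative after about $(S^2A)^\Lambda$ episodes, or $(SA)^\Lambda$ if the adversarial steps are consecutive. We lower both bases by a factor of $\min\{S,A\}$. Up to lower-order factors, $S^G\max\{S,A\}^\Lambda$ episodes suffice, where $G\le\Lambda+1$ counts the runs of stochastic steps. A lower bound shows that the leading exponent is optimal for consecutive steps, and for every set of steps when $A\ge S$. For fully adversarial transitions, the threshold falls from $(SA)^H$ to $\max\{S,A\}^{H+O(\sqrt H)}$, up to logarithmic factors. The algorithm forecasts the adversary's next move, and corrects the forecast using learners that bet against it.

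## 1 Introduction

When the transitions of an MDP change between episodes, the early part of a trajectory carries information about the rest. The best fixed policy may then depend on the whole history. Wang, Ji, Shi and Zou (2026) compete with such policies when all transitions are adversarial, and obtain regret $\tilde O(\sqrt{(SA)^HK})$ in $K$ episodes.

Schlisselberg, Lancewicki and Mansour (2026) introduced the model in which only $\Lambda$ steps are adversarial. Their main result (their Theorem 4.1) bounds the history-dependent regret by

$$\tilde O\Big(H\sqrt{KS^{2\Lambda+1}A^{\Lambda+1}}\Big),\qquad\text{or}\qquad \tilde O\Big(H\sqrt{KS^{\Lambda+2}A^{\Lambda+1}}\Big)\ \text{ for consecutive steps},$$

plus terms that do not depend on $\Lambda$.

All of these bounds are trivial until $K$ exceeds the number of ways in which a trajectory can pass through the adversarial steps. That many episodes might seem necessary, since the benchmark can act differently after each such passage. We show that far fewer suffice.

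**Our contributions:**

**A smaller exponential.** Let $G$ be the number of maximal runs of stochastic steps. For fixed $\Lambda$, Theorem 4.1 gives, with high probability, regret

$$\tilde O\left(HK\left(\frac{H^4\,(SA)^{2\sqrt\Lambda+6}\;S^G\max\{S,A\}^\Lambda}{K}\right)^{1/9}\right).$$

**A matching exponent.** Section 6 proves a lower bound. The table shows how many episodes are needed to bring the regret below $K/5$. It omits factors $\mathrm{poly}(H)$, $(SA)^{O(\sqrt\Lambda)}$ and $(\Lambda\log(SAH))^{O(\Lambda)}$.

| Adversarial steps | Schlisselberg et al. | This paper | Optimal |
|---|---|---|---|
| Arbitrary, worst set | $(S^2A)^\Lambda$ | $(S\max\{S,A\})^\Lambda$ | when $A\ge S$ |
| Consecutive | $(SA)^\Lambda$ | $\max\{S,A\}^\Lambda$ | for all $S,A$ |

For $S=A$, the exponent of $S$ falls from $3\Lambda$ to $2\Lambda+O(\sqrt\Lambda)$ in the first row. It falls from $2\Lambda$ to $\Lambda+O(\sqrt\Lambda)$ in the second.

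The improvement is in the exponential, and it requires $\Lambda$ and $\min\{S,A\}$ to be large. Our dependence on $K$ is $K^{8/9}$, so the earlier bound is better for very large $K$. The learner can obtain the smaller of the two bounds by choosing its algorithm in advance.

**Fully adversarial transitions.** Wang et al. also state a lower bound: the regret is $\tilde\Omega(K)$ for $K\le4(SA)^H\log K$, and at least $\sqrt{(SA)^HK}/128$ for larger $K$. Their model embeds in the present one by adding a first and a last step. Take a large fixed $H$, let $S=A\to\infty$, and let $K$ be within logarithmic factors of $(SA)^H$. Theorem 4.1 then gives regret $K^{1-\Omega(1)}$, so that lower bound cannot hold throughout its stated range. Our result does not affect their upper bound, or the rate as $K\to\infty$ with the other parameters fixed.

### 1.1 Related Work

Adversarial transitions were studied under full information by Abbasi-Yadkori et al. (2013). Tian et al. (2021) showed that bandit feedback forces an exponential dependence on the horizon, and our lower bound adapts their masked combination lock. Bounds for corrupted transitions (Jin et al., 2023) can be linear in $K$ even when $\Lambda=1$. For $\Lambda=0$, the minimax rate was recently obtained by Li and Tsuchiya (2026) and Zhang (2026). From Schlisselberg et al. we take the model and the idea of conditioning on the outcomes of the adversarial steps.

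Several of our tools come from other areas. Correcting a distribution by multiplicative weights against tests appears in Hardt and Rothblum (2010) and in the multicalibration literature (see Dwork et al., 2023). Our chain of weak learners follows online boosting (Beygelzimer et al., 2015). The rule by which each rank imitates the successes of the rank below is an online version of the recursive biased-continuation attack of Berman, Haitner and Tentes (2018), and of reward-weighted updates (Dayan and Hinton, 1997). We also use dyadic restarts (Daniely et al., 2015), proportional fairness (Kelly, 1997), testing by betting (Shafer and Vovk, 2019) and the R-max construction (Brafman and Tennenholtz, 2002).

## 2 Preliminaries

**Interaction.** Assume $S,A\ge2$. Episode $k$ starts at $s_{\rm init}$ and lasts $H$ steps, with transitions $p^k_h$ and losses $\ell^k_h(s,a)\in[0,1]$. The learner picks a history-dependent policy $\pi^k$, and sees only its trajectory and the losses along it.

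**Partially adversarial dynamics.** A known set $\mathbf\Lambda\subseteq[H-1]$ of $\Lambda\ge1$ steps is *adversarial*. The other steps in $[H-1]$ are *stochastic*: there, $p_h^k$ equals an unknown $p_h^{\rm stat}$ for all $k$. All transitions and losses are fixed before the interaction.

**Regret.** Let $V_k(\pi)$ be the expected loss of $\pi$ in episode $k$, and let $\mathcal H$ be the class of history-dependent policies. Then

$$\mathcal R_K^{\mathcal H}=\sum_{k}V_k(\pi^k)-\min_{\pi\in\mathcal H}\sum_kV_k(\pi).$$

**Additional notation.** Note that $G\le\Lambda+1$, and that $G\le2$ if $\mathbf\Lambda$ is consecutive. Given $\delta\in(0,1)$, put

$$M=\max\{S,A\},\qquad N=S^GM^\Lambda,\qquad D=\lceil\sqrt{\Lambda+1}\,\rceil,\qquad F=2SA,$$

$$L=64+\Lambda+\lceil\log_2(SAHK/\delta)\rceil .$$

**Scenarios.** A *scenario* $\theta$ specifies a next state for every $(h,s,a)$ with $h\in\mathbf\Lambda$, and a loss in $\{0,1\}$ for every $(h,s,a)$. The set $\Theta$ of scenarios satisfies $\ln|\Theta|\le d:=HSAL$. We write $V_\theta(\pi)$ for the value of $\pi$ under $\theta$ and $p^{\rm stat}$. To bound the expected regret, we may assume that episode $k$ is governed by a fixed scenario $\theta_k$ (Appendix A.1).

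**Segments and plans.** Fix a target step $h$. Cut the steps $1,\dots,h$ after each adversarial step smaller than $h$. This gives $J\le\Lambda+1$ *segments*. Let $M_j=M$ if segment $j$ is a single step, and $M_j=SM$ otherwise. Then $\prod_jM_j\le MN$.

The *exit* of a segment is the state-action pair at its last step. A *plan* is a deterministic Markov policy on the segment. Let $\lambda_{s,u}(e)$ be the probability that plan $u$, started at $s$, produces exit $e$. It depends only on $p^{\rm stat}$. From a given start of segment $j$, at most $\min\{SA,M_j\}$ exits are reachable, and a single plan reaches at most $\min\{S,M_j/S\}$ of them.

**Nodes.** A *node* of depth $j$ is a list $x=(s_1,e_1,\dots,s_j,e_j)$ of the starts and exits of the first $j$ segments. The root is the empty list $\emptyset$. Set $\varrho_\theta(x)=1$ if $s_1=s_{\rm init}$ and $\theta$ maps each listed exit to the next listed start. Otherwise set $\varrho_\theta(x)=0$. We put $\varrho_\theta(\emptyset)=1$ and define $\varrho_\theta(xs)$ in the same way, so that

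$$\sum_s\varrho_\theta(xs)=\varrho_\theta(x),\qquad\varrho_\theta(xse)=\varrho_\theta(xs).$$

For $x$ of depth $J$, let $v_\theta(x)$ be $\varrho_\theta(x)$ times the loss that $\theta$ assigns to $e_J$ at step $h$.

## 3 The challenge of having few episodes

Here is the intuition for the quantity $M^\Lambda$. Suppose the adversarial steps are consecutive and their outcomes are spread over all $S^\Lambda$ sequences. A random deterministic policy agrees with the best policy on $(S/A)^\Lambda$ of these sequences in expectation. Trying it on all of them takes about $S^\Lambda$ episodes. So about $M^\Lambda$ episodes should uncover *some* trajectory of the best policy.

Two difficulties remain. A few trajectories carry a negligible share of the value. They can also be hidden among decoys that move over time. We therefore ask exploration only to make a small profit against an inaccurate prediction.

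**Forecasts and tests.** A *forecast* is a distribution $\Phi$ on $\Theta$, and $\Phi[f]$ denotes the mean of $f$ under it. A *test* is a function $f:\Theta\to[0,1]$. Its *edge* against $\Phi_k$ in episode $k$ is

$$\mathrm{edge}_k(f)=\Phi_k[f]-f(\theta_k)-\Phi_k[f^2],$$

which is concave in $f$.

We construct learners, called *gamblers*, whose tests have a small positive edge whenever the forecasts substantially overestimate the loss of the best policy. The edge is only about $(SA)^{-\sqrt\Lambda}$ per episode. This is enough because $\ln|\Theta|$ is polynomial, so a forecast can be corrected only a limited number of times.

## 4 History Dependent Regret

**Theorem 4.1.** *For every $\mathbf\Lambda$, $K$ and $\delta$ there is an algorithm, which does not know $p^{\rm stat}$, such that with probability at least $1-\delta$,*

$$\mathcal R_K^{\mathcal H}\le12HK\left(\frac{L^{63(\Lambda+1)}H^4(SA)^{2\sqrt\Lambda+6}\;S^G\max\{S,A\}^\Lambda}{K}\right)^{1/9}.$$

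In this section $p^{\rm stat}$ is known and $K$ is a power of two. Section 5 removes both assumptions. *Dyadic intervals* are those obtained from $[K]$ by repeated halving.

### 4.1 Gamblers

Fix a target step $h$. A gambler is specified by a node $x$, a dyadic interval $I$, a *rate* $r$ with $rF^{D+1}\le1$, and a *rank* $i\in[D]$. It is shown the forecasts $\Phi_k$, and it ignores episodes outside a set $\mathcal K$ of *open* episodes. Its input obeys the following rule:

> **(∗)** Independently of the past, each $k\in I\cap\mathcal K$ is handed to the gambler with probability $rF^i\varrho_{\theta_k}(x)$, at the moment when the trajectory completes $x$.

At the end of $I$ the gambler reports a nonnegative integer *score*.

**Leaves.** A gambler at depth $J$ is a *leaf*. It keeps each received episode with probability $F^{-i}$. Let $X_k=1$ if it keeps episode $k$ and the loss at step $h$ is one, and let $X_k=0$ otherwise. Thus $X_k$ has mean $rv_{\theta_k}(x)$. The forecast of this mean is $a_k=r\Phi_k[v_\cdot(x)]$.

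For each $\eta\in\{2^{-1},\dots,2^{-L}\}$, the leaf holds an account $W^\eta$ that starts at $2^{-L^3}$. After every open episode, received or not, it updates

$$W^\eta\leftarrow W^\eta\,(1-\eta X_k)\big(1+(\eta-\eta^2)a_k\big).\tag{1}$$

If $\sum_\eta W^\eta$ reaches $1$, the leaf stops and scores $1$. If this never happens, it scores $0$. Its *stake* is $\sum_\eta\eta W^\eta$ until it stops, and $0$ afterwards.

**Cells.** Now let $x$ have depth $j-1<J$. A *configuration* is a tuple $(\alpha,c,b,b')$ of powers of two with

$$1/K\le\alpha\le1,\qquad1\le c\le S,\qquad1\le b\le b'\le|I|.$$

There are at most $L^4$ configurations. The gambler runs one *cell* for each configuration, each state $s$ and each dyadic $U\subseteq I$ of length $b'$. The cell's *phases* are the dyadic subintervals of $U$ of length $b$.

In this cell, a plan $u$ for segment $j$ *covers* $e$ if $\lambda_{s,u}(e)\ge\alpha$. A plan covers at most $1/\alpha$ exits. Let $\mathcal E$ be the set of exits covered by some plan, and discard the cell if $\mathcal E$ is empty. For a distribution $\nu$ on plans, $\nu(e)$ denotes the probability that its plan covers $e$. Put $r'=\alpha r/L^5$ and $\kappa=c/(4D)$.

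> **Algorithm 1: phase $P$ of a cell in a gambler of rank $i$**
>
> 1. For $l=1,\dots,i$:
>    - Define a distribution $w_{l,P}$ on $\mathcal E$. For $l=1$ it is uniform. For $l>1$ it is the average of the uniform distribution and the one proportional to $\sum_{P'<P}\chi_{l-1,P'}(e)Y_{l-1,P'}(e)$, summed over the cell's earlier phases. If all these sums vanish, it is uniform.
>    - Let $\nu_{l,P}$ maximize $\sum_ew_{l,P}(e)\ln\nu(e)$, with ties broken by a fixed rule.
>    - Call $e$ *served* if $\nu_{l,P}(e)\ge\kappa w_{l,P}(e)$. Set $\chi_{l,P}(e)=\nu_{l,P}(e)$ if $e$ is served, and $0$ otherwise.
> 2. For each $l<i$ and $e\in\mathcal E$, start a gambler $(xse,P,r',l)$, called a *scout*. Its score is $Y_{l,P}(e)$.
> 3. Draw $u_P\sim\nu_{i,P}$. For each $e$ covered by $u_P$, start a gambler $(xse,P,r',i)$, called a *main child*.

A cell's score is the total score of its main children. A gambler's score is the total score of its cells.

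**Routing.** On receiving an episode, the gambler observes the start $s$ of segment $j$. Each configuration has at most one running cell with state $s$. The gambler selects at most one of the following options.

- For each such cell, with probability $L^{-5}$, it plays $u=u_P$. If the resulting exit $e$ is covered by $u$, it hands the episode to that main child with probability $\alpha/\lambda_{s,u}(e)$.
- For each scout $(l,e)$ of such a cell, with probability $L^{-5}F^{l-i}$, it plays a fixed plan $u$ that covers $e$. If the exit is $e$, it hands the episode to that scout with probability $\alpha/\lambda_{s,u}(e)$.

The selection probabilities sum to at most $L^{-1}(1+SA/(F-1))\le1$. Every child's input satisfies (∗). An episode that is not handed on, or that has passed step $h$, is completed arbitrarily.

**The test.** The *main leaves* of a root gambler are the leaves reached from it through main children only. Let main leaf $z$ have node $x_z$, rate $r_z$, and stake $\beta_{z,k}$ before episode $k$. A root gambler of rate $r$ announces

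$$f_k(\theta)=\sum_{z\text{ running at }k}\frac{r_z}r\,\beta_{z,k}\,v_\theta(x_z).\tag{2}$$

### 4.2 Boosting the forecast

For each target step define

$$T_J=L^4,\quad T_{j-1}=L^{25}M_jT_j,\qquad\quad\gamma_J=1,\quad\gamma_{j-1}=M_j(SA)^{-1/D}\gamma_j .$$

Since $J\le\Lambda+1\le D^2$, we have

$$T_0\le\bar T:=L^{29(\Lambda+1)}MN,\qquad\gamma_0/T_0\ge\rho:=L^{-29(\Lambda+1)}(SA)^{-D}.$$

Given $\epsilon\in(0,1/2]$, set $\sigma=\rho\epsilon^2/2$ and $\bar m=\lceil d/(\sigma\epsilon)\rceil$. Set $r_h=T_0/(\epsilon^2K)$, with $T_0$ computed for target $h$.

> **Algorithm 2: Forecast-Boost**
>
> Create teams $m=1,\dots,\bar m$. Each has a root gambler $(\emptyset,[K],r_h,i)$ for every target $h\in[H]$ and rank $i\in[D]$. In episode $k$:
>
> 1. Let $\Phi_{1,k}$ be uniform on $\Theta$. For $m=1,\dots,\bar m$, let $f_{m,k}$ be the average of the $HD$ tests of team $m$, let $\pi_{m,k}\in\mathcal H$ minimize $\Phi_{m,k}[V_\cdot(\pi)]$, and set
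> $$\Phi_{m+1,k}(\theta)\propto\Phi_{m,k}(\theta)\exp\big(-f_{m,k}(\theta)+\sigma V_\theta(\pi_{m,k})/H\big).$$
> 2. Offer the episode to teams $1,2,\dots$ until one takes it. A team takes it for gambler $(h,i)$ with probability $r_hF^i$. Team $m$ uses the forecasts $\Phi_{m,k}$, and its open episodes are those offered to it.
> 3. If no team takes the episode, play $\pi_{m,k}$ for a uniformly random $m$.

**Theorem 4.2.** *Suppose that $p^{\rm stat}$ is known, $K$ is a power of two, and*

$$K\ge L^{60(\Lambda+1)}H^2(SA)^{2D+2}N\epsilon^{-6}.$$

*Then Algorithm 2 has $\mathbb E[\mathcal R_K^{\mathcal H}]\le6\epsilon HK$. Here $L$ may be any integer that is at least $\max\{64,\Lambda+1,\log_2(2SAK)\}$.*

The proof rests on the following lemma. In it, $\pi^*$ is the best policy for the scenario sequence, chosen as in Lemma A.1.

**Lemma 4.3.** *Fix the scenarios, the forecasts, the open set $\mathcal K$ and a target $h$. Let $\omega_h$ be the sum over $k\in\mathcal K$ of the expected step-$h$ loss of $\pi^*$ under $\Phi_k$, minus that under $\theta_k$. The functions $f_k^i$ announced by the root gambler $(\emptyset,[K],r_h,i)$ take values in $[0,1]$, and*

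$$\frac1D\sum_{i=1}^D\mathbb E\sum_{k\in\mathcal K}\mathrm{edge}_k(f_k^i)\ge\sigma(\omega_h-\epsilon K)-1.$$

**Proof sketch.** We bound the geometric mean of the scores of the $D$ ranks. Rank $l+1$ weights each exit by its share of the score of rank $l$. These shares telescope over $l$, so the cost $SA$ of guessing an exit is paid once for all $D$ ranks. The geometric mean therefore loses only $(SA)^{1/D}$ per segment.

A cell commits to one plan for a whole phase, so its main children do not share that phase with the other plans. In a one-step segment, about $A$ cells are needed for these commitments to average out. About $S$ cells are needed to absorb the split by state. The same cells meet both needs, which is why the cost is $\max\{S,A\}$ and not $SA$.

Scouts cost a factor $F^D$ overall, and $D\approx\sqrt\Lambda$ balances this against $(SA)^{\Lambda/D}$. Finally, multiplicative weights limits the total edge of all teams, so a typical forecast does not overestimate the loss of $\pi^*$ by much. Appendix A gives the full proofs. ∎

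## 5 Unknown stochastic transitions

We divide the episodes into blocks and restart Algorithm 2 in each. A stochastic triple $(h,s,a)$ that has been sampled often is replaced by its empirical transition. Every other stochastic triple is treated as leading to a new absorbing state with zero loss. We require enough samples that a whole block cannot distinguish the empirical transitions from the true ones. This multiplies the number of episodes by a polynomial, and Appendix B derives Theorem 4.1 in this way.

## 6 Lower bound

**Theorem 6.1.** *Fix any $\mathbf\Lambda$, and suppose that*

$$K\le\tfrac12\max\Big\{S^\Lambda,\ \min\{\lfloor S/2\rfloor,A\}^G\,A^{\Lambda+1}\Big\}.$$

*Then every algorithm has $\mathbb E[\mathcal R_K^{\mathcal H}]\ge K/4$ on some instance, even if it knows $p^{\rm stat}$.*

The threshold is at least $3^{-G}N/2$ when $A\ge S$. It is at least $N/(2S^2)$ when the adversarial steps are consecutive. This gives the last column of the table. The proof is in Appendix C.

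## 7 Discussion

**Remaining gaps.** The leading exponent remains open when $A\ll S$ and there are many stochastic runs. We do not know whether the $O(\sqrt\Lambda)$ in the exponent can be replaced by a constant. We have not optimized the power of $L$ or the exponent of $K$.

**Computation.** Algorithm 2 maintains distributions over all scenarios and plans against them, so it is not computationally efficient. The algorithm of Schlisselberg et al. runs in time polynomial in $S^\Lambda$, $A^\Lambda$, $H$ and $K$. Whether the new threshold can be reached in such time is open.

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
- I. Berman, I. Haitner, A. Tentes. Coin flipping of any constant bias implies one-way functions. JACM, 2018.
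- A. Beygelzimer, S. Kale, H. Luo. Optimal and adaptive algorithms for online boosting. ICML, 2015.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. ICML, 2015.
- P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. Neural Computation, 1997.
- C. Dwork, D. Lee, H. Lin, P. Tankala. From pseudorandomness to multi-group fairness and back. COLT, 2023.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
- F. Kelly. Charging and rate control for elastic traffic. European Transactions on Telecommunications, 1997.
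- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. Ann. Inst. Statist. Math., 1959.
- O. Schlisselberg, T. Lancewicki, Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- G. Shafer, V. Vovk. *Game-Theoretic Foundations for Probability and Finance.* Wiley, 2019.
- Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.
- Y. Wang, K. Ji, M. Shi, S. Zou. Minimax optimal adversarial reinforcement learning. ICLR, 2026. arXiv:2611.38536.
- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## Appendix A: History Dependent Regret

### A.1 General definitions

**Reduction to scenarios.** Let the learner replace each observed loss by a Bernoulli variable with that mean. Draw $\theta_k$ by sampling all next states from $p^k$ and all binary losses from $\ell^k$, independently. The interaction has the same law under these scenarios, and $\mathbb E V_{\theta_k}(\pi)=V_k(\pi)$ for every $\pi$. Also, $\pi^k$ is independent of $\theta_k$, and the expectation of a minimum is at most the minimum of the expectations. It therefore suffices to prove Theorem 4.2 for each fixed sequence $\theta_1,\dots,\theta_K$.

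**Lemma A.1.** *Some minimizer $\pi^*$ of $\sum_kV_{\theta_k}(\pi)$ is deterministic, and its action at step $h$ depends only on $s_h$ and the condition $(s_{h'},a_{h'},s_{h'+1})_{h'\in\mathbf\Lambda,\,h'<h}$.*

*Proof.* Expand the total loss as a sum over steps $h$ and histories ending in $(s_h,a_h)$. Each term is a product of action probabilities, stochastic transition probabilities, and one more factor. That factor is the total loss of $(s_h,a_h)$ over the episodes whose scenarios agree with the condition. It depends on the history only through the condition and $(s_h,a_h)$. By backward induction, the minimal remaining sum depends only on the condition and the current state, and a single action attains it. ∎

Fix a target $h$, the forecasts and $\mathcal K$. By Lemma A.1, after $xs$ the policy $\pi^*$ follows some plan $u^*(xs)$. Extend $v$ to all nodes by

$$v_\theta(x)=\sum_{s,e}\lambda_{s,u^*(xs)}(e)\,v_\theta(xse).$$

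Then $0\le v_\theta(x)\le\varrho_\theta(x)$, and $v_\theta(\emptyset)$ is the expected step-$h$ loss of $\pi^*$. Define

$$\omega(x,I)=\sum_{k\in I\cap\mathcal K}\big(\Phi_k[v_\cdot(x)]-v_{\theta_k}(x)\big),\qquad n(x,I)=\sum_{k\in I\cap\mathcal K}\Phi_k[\varrho_\cdot(x)],$$

and define $n(xs,I)$ likewise. Both quantities are additive in $I$. Moreover $\omega\le n\le|I|$ and $\sum_sn(xs,I)=n(x,I)$.

For $x$ of depth $j$, call $(x,I,r)$ **good** if

$$\omega(x,I)>\sqrt{T_j\,n(x,I)/r}.$$

Since $\omega\le n\le|I|$, a good triple has $r|I|>T_j$.

### A.2 Gambler properties

**Lemma A.2.** *Let $(x,I,r)$ be good, with $x$ of depth $j$. There are positive integers $\tau_1,\dots,\tau_D$, with geometric mean at least $\gamma_j$, such that under (∗) the gambler $(x,I,r,i)$ scores at least $\tau_i$ with probability at least $1-1/(8D)$.*

A gambler has at most $L^4S^2K\le2^{3L}$ main children, so a root has at most $2^{3L^2}$ main leaves. In the same way, all scores, and hence all the $\tau_i$, are at most $2^{3L^2}$.

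We prove the lemma by downward induction on the depth.

*Proof at depth $J$.* Write $\omega,n$ for $\omega(x,I),n(x,I)$. Choose a power of two $\eta\in(\omega/(16n),\omega/(8n)]$. Goodness gives $\omega/n>L^2/\sqrt K$, so the leaf has an account with this $\eta$. Let $W$ be its final value if the updates (1) were never stopped. We have

$$\mathbb E(1-\eta X_k)^{-1}\le e^{(\eta+2\eta^2)rv_{\theta_k}(x)},\qquad1+(\eta-\eta^2)a_k\ge e^{(\eta-2\eta^2)a_k}.$$

The $X_k$ are independent, and $\sum_kv_{\theta_k}(x)\le\sum_k\Phi_k[v_\cdot(x)]\le n$. Hence

$$\mathbb E[1/W]\le2^{L^3}e^{-r(\eta\omega-4\eta^2n)}\le2^{L^3}e^{-r\omega^2/(32n)}\le2^{L^3}e^{-L^4/32}\le\frac1{8D}.$$

A score of zero implies $W<1$. Markov's inequality proves the claim with $\tau_i=1$. ∎

For the induction step, fix a good $(x,I,r)$ of depth $j-1$ and assume the lemma at depth $j$. Consider a cell with state $s$ and parameters $\alpha,c$, and put $g=2L^4/(\alpha c)$. Call the cell **promising** if it has $g$ phases $P$, each with $c$ exits $e$ such that $u^*(xs)$ covers $e$ and $(xse,P,r')$ is good. This property involves no randomness and does not depend on the rank.

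**Lemma A.3.** *For some $(\alpha,c,b)$ there are at least $L^6M_j/c$ promising cells with these parameters, any two of which have different states or disjoint intervals.*

*Proof.* There are at most $M_j$ pairs $(s,e)$ with $\lambda_{s,u^*(xs)}(e)>0$. For each, let $\alpha_{se}$ be the power of two with $\alpha_{se}\le\lambda_{s,u^*(xs)}(e)<2\alpha_{se}$. Say that a dyadic $P\subseteq I$ is good for $(s,e)$ if $(xse,P,\alpha_{se}r/L^5)$ is good. This forces $|P|\ge2$ and $\alpha_{se}>1/K$.

*Step 1: many good phases.* Put $\Delta=L^5T_j/r$. Halve $I$ repeatedly, stopping at intervals that are not good for $(s,e)$. Each final piece is $I$ itself or half of a good interval. Therefore

$$\omega(xse,I)\le\sqrt{\Delta\,n(xs,I)/\alpha_{se}}+2\sum_{P\text{ good for }(s,e)}\sqrt{\Delta\,n(xs,P)/\alpha_{se}}.$$

Let $C_\alpha(s,P)$ count the exits $e$ with $\alpha_{se}=\alpha$ for which $P$ is good. Multiply the display by $\lambda_{s,u^*(xs)}(e)\le2\alpha_{se}$ and sum over $(s,e)$. Apply Cauchy–Schwarz, using $\sum_e\alpha_{se}\le1$ and $\sum_{s,|P|=b}n(xs,P)=n(x,I)$. This gives

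$$\omega(x,I)\le\sqrt{\Delta\,n(x,I)}\left(2\sqrt{M_j}+4\sum_{\alpha,b}\Big(\alpha\sum_{s,|P|=b}C_\alpha(s,P)^2\Big)^{1/2}\right).\tag{3}$$

Let $N_{\alpha,c,b}$ count the pairs $(s,P)$ with $|P|=b$ and $C_\alpha(s,P)\ge c$. Suppose that $\alpha c^2N_{\alpha,c,b}<L^{12}M_j$ for all $(\alpha,c,b)$. Rounding $C_\alpha$ down to a power of two gives

$$\alpha\sum_{s,|P|=b}C_\alpha(s,P)^2\le4L^{13}M_j.$$

There are at most $L^2$ pairs $(\alpha,b)$, so (3) yields

$$\omega(x,I)\le L^{10}\sqrt{\Delta M_j\,n(x,I)}=\sqrt{T_{j-1}\,n(x,I)/r}.$$

This contradicts goodness. So we may fix $(\alpha,c,b)$ with $\alpha c^2N_{\alpha,c,b}\ge L^{12}M_j$, and we call the counted pairs *marked*. Since a marked pair exists, $c\le1/\alpha$ and $c\le M_j/S$. In particular $g$ is an integer and $g\ge2$.

*Step 2: grouping phases into cells.* Call a dyadic $U\subseteq I$ *rich for $s$* if it contains at least $g$ intervals $P$ with $(s,P)$ marked. The minimal rich intervals for $s$ are disjoint, and each defines a promising cell. Let $R_s$ be their number.

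Every rich interval contains a minimal one, so there are at most $LR_s$ rich intervals. Halve $I$ until no piece is rich. No marked interval is cut, because $g\ge2$. There are at most $1+2LR_s$ pieces, each containing fewer than $g$ marked intervals. Summing over $s$,

$$S+2L\sum_sR_s\ge\frac{N_{\alpha,c,b}}g\ge\frac{L^8M_j}{2c}.$$

Since $S\le M_j/c$, it follows that $\sum_sR_s\ge L^6M_j/c$. ∎

**Lemma A.4.** *Let $B=8DM_j/c$. For every promising cell there are numbers $t_1,\dots,t_D>0$, with geometric mean at least*

$$t:=\frac{c\,\gamma_j}{16D}(SA)^{-1/D},$$

*such that the following holds. In the gambler of rank $i$, the cell's score stochastically dominates $t_iQ_i$ for some random variable with $0\le Q_i\le B$ and $\mathbb EQ_i\ge1/(4D)$.*

*Proof. Step 1: one experiment for all ranks.* In each phase $P$, start a child $(xse,P,r',l)$ for every $l\in[D]$ and $e\in\mathcal E$. Hand each open episode $k$ to at most one of them, choosing child $(l,e)$ with probability $r'F^l\varrho_{\theta_k}(xs)$. These probabilities sum to at most $r'F^{D+1}\le1$.

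Let $Y_{l,P}(e)$ be the scores, and compute $w,\nu,\chi$ for all ranks by Algorithm 1. Draw plans $u_{l,P}\sim\nu_{l,P}$ with fresh randomness. These draws affect nothing else in the experiment.

Now retain only the children of rank below $i$, and the children of rank $i$ whose exits are covered by $u_{i,P}$. The distribution $\nu_{i,P}$ depends only on earlier scores of lower ranks. The retained children receive episodes with the same joint probabilities as in the real cell of rank $i$. So the real cell's score has the law of

$$\sum_P\ \sum_{e\text{ covered by }u_{i,P}}Y_{i,P}(e).\tag{4}$$

Define $Z_l=\sum_{P,e}\chi_{l,P}(e)Y_{l,P}(e)$.

*Step 2: most good pairs are usable.* Differentiate the objective defining $\nu_{l,P}$ in the direction of a point mass at a plan $u$. Optimality gives

$$\sum_{e\text{ covered by }u}\frac{w_{l,P}(e)}{\nu_{l,P}(e)}\le1.$$

An unserved exit contributes more than $1/\kappa$. So in each phase at most $D\kappa=c/4$ of the exits covered by $u^*(xs)$ are unserved at some rank.

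Fix $gc$ pairs $(P,e)$ witnessing that the cell is promising. The induction hypothesis gives each of them thresholds $\tau_l(P,e)$. A pair *fails* if $Y_{l,P}(e)<\tau_l(P,e)$ for some $l$, which has probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ at most a quarter of the pairs fail. Call this event $\Omega$.

On $\Omega$, at least $gc/2=L^4/\alpha$ pairs are served at all ranks and do not fail. The plan $u^*(xs)$ covers at most $1/\alpha$ exits. So a single exit $e$ occurs in $L^4$ such pairs.

*Step 3: a chain of phases.* On $\Omega$, form a matrix with these $L^4$ phases as rows, in time order, and the ranks as columns. Its entries are $\log_2\tau_l(P,e)\in[0,3L^2]$. Each row sums to at least $D\log_2\gamma_j$.

The full diagonals, which advance one phase for each rank, number at most $L^4$ and omit fewer than $D^2$ entries. One of them therefore has sum at least

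$$D\log_2\gamma_j-3D^2L^2/L^4\ge D\log_2(\gamma_j/2).$$

Thus there are phases $P_1<\dots<P_D$ with $\prod_lY_{l,P_l}(e)\ge(\gamma_j/2)^D$.

*Step 4: telescoping.* The exit $e$ is served in all these phases. The normalizing sum in the definition of $w_{l+1,P_{l+1}}$ is at most $Z_l$. Hence

$$\chi_{1,P_1}(e)\ge\frac\kappa{SA},\qquad\chi_{l+1,P_{l+1}}(e)\ge\frac\kappa2\cdot\frac{\chi_{l,P_l}(e)Y_{l,P_l}(e)}{Z_l},\qquad Z_D\ge\chi_{D,P_D}(e)Y_{D,P_D}(e).$$

All these quantities are positive, by induction on $l$. Multiplying the inequalities shows that, on $\Omega$,

$$\prod_lZ_l\ge\frac{(\kappa\gamma_j/4)^D}{SA}=t^D.$$

*Step 5: quantiles.* Each $Z_i$ takes finitely many values. Let $t_i$ be the largest number with $\Pr[Z_i\ge t_i]\ge1/(4D)$. With probability at least $3/4$, we have $Z_i\le t_i$ for all $i$. This event intersects $\Omega$, so $\prod_it_i\ge t^D$.

Let $\tilde Z_i$ be the part of (4) that comes from served exits. Given all the scores $Y$, its mean is $Z_i$. A served exit has $\chi_{i,P}(e)\ge\kappa/(2M_j)=1/B$, so $\tilde Z_i\le BZ_i$. Set $Q_i=\tilde Z_i/Z_i$ when $Z_i\ge t_i$, and $Q_i=0$ otherwise. Then $Q_i\le B$, $\mathbb EQ_i\ge1/(4D)$, and (4) is at least $t_iQ_i$. ∎

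*Proof of Lemma A.2, induction step.* Take the cells of Lemma A.3. A cell with state $s$ and interval $U$ can receive only episodes $k\in U$ with $\varrho_{\theta_k}(xs)=1$. For our cells, these are disjoint, nonrandom sets. The selection probabilities are fixed, and cells share no information. So the scores of these cells are independent.

Let $C=\lceil128D^2B\rceil$. Then $DC\le2048D^4M_j/c<L^6M_j/c$. For each rank $i$, select the $C$ cells with the largest $t_i$, and let $t_i^*$ be the smallest $t_i$ among them. Some cell is selected for no rank. That cell has $t_i\le t_i^*$ for every $i$, so $\prod_it_i^*\ge t^D$.

The score at rank $i$ stochastically dominates $t_i^*$ times a sum of $C$ independent variables as in Lemma A.4. This sum has mean $\mu\ge C/(4D)$ and variance at most $B\mu$. By Chebyshev's inequality, it falls below $C/(8D)$ with probability at most $4B/\mu\le1/(8D)$.

Scores are integers, so we may take $\tau_i=\lceil t_i^*C/(8D)\rceil$. The geometric mean of the $\tau_i$ is at least

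$$16DBt=8DM_j(SA)^{-1/D}\gamma_j\ge\gamma_{j-1}.\qquad∎$$

### A.3 Regret bound

*Proof of Lemma 4.3.* Consider a gambler with node $x$ and rate $r$. It has at most $L^4$ configurations, and a plan covers at most $1/\alpha$ exits. So at any time its running main children satisfy $\sum r'\varrho_\theta(xse)\le r\varrho_\theta(x)$ for every $\theta$.

Now let $r=r_h$. Iterating from the root gives $\sum_z(r_z/r)v_\theta(x_z)\le1$, summed over the running main leaves. Stakes lie in $[0,1]$, so $f_k\in[0,1]$. By Cauchy–Schwarz,

$$f_k(\theta)^2\le\sum_z\frac{r_z}r\,\beta_{z,k}^2\,v_\theta(x_z).\tag{5}$$

A leaf that has not stopped has total wealth below $1$, so its stake satisfies $\beta^2\le\sum_\eta\eta^2W^\eta$. By (1), its wealth increases in episode $k$ by at most $\beta(a_k-X_k)-\beta^2a_k$. Sum this over the main leaves and use (∗), (2) and (5). The conditional expected increase of their total wealth is then at most $r\cdot\mathrm{edge}_k(f_k)$.

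The main leaves start with total wealth at most $L2^{3L^2-L^3}\le1/K\le r$. Their final wealth is at least the root's score. Hence

$$\mathbb E\sum_{k\in\mathcal K}\mathrm{edge}_k(f^i_k)\ge\frac{\mathbb E[\text{score at rank }i]}r-1.$$

This proves the lemma if $\omega_h\le\epsilon K$. Otherwise $(\emptyset,[K],r)$ is good, because $\sqrt{T_0K/r}=\epsilon K$. By Lemma A.2 and the AM–GM inequality, the expected score averaged over the ranks is then at least $\gamma_0/2$. Finally, $\gamma_0/(2r)\ge\sigma K\ge\sigma\omega_h$. ∎

*Proof of Theorem 4.2.* The hypothesis implies $K\ge8dHF^D\bar T/(\rho\epsilon^6)$. A team takes an offered episode with probability

$$q=\sum_{h,i}r_hF^i\le\frac{2HF^D\bar T}{\epsilon^2K}.$$

Since $\bar m\le4d/(\rho\epsilon^3)$, we get $\bar mq\le\epsilon$. The hypothesis also gives $r_hF^{D+1}\le1$ and $K\ge2/(\sigma\epsilon)$.

*One episode.* Fix $k$ and put $\psi_m(\theta)=f_{m,k}(\theta)+\sigma(1-V_\theta(\pi_{m,k})/H)\ge0$. Then $\Phi_{m+1,k}\propto\Phi_{m,k}e^{-\psi_m}$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$,

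$$d\ge\ln\frac{\Phi_{\bar m+1,k}(\theta_k)}{\Phi_{1,k}(\theta_k)}\ge\sum_m\Big(\Phi_{m,k}[\psi_m]-\psi_m(\theta_k)-\tfrac12\Phi_{m,k}[\psi_m^2]\Big).$$

We have $\psi_m^2/2\le f_{m,k}^2+\sigma^2$. By the choice of $\pi_{m,k}$, also $\Phi_{m,k}[V_\cdot(\pi_{m,k})]\le\Phi_{m,k}[V_\cdot(\pi^*)]$. Rearranging gives

$$\frac\sigma H\sum_m\big(V_{\theta_k}(\pi_{m,k})-V_{\theta_k}(\pi^*)\big)\le d+\bar m\sigma^2+\sum_m\Gamma_{m,k},\tag{6}$$

where, with the edge taken against $\Phi_{m,k}$,

$$\Gamma_{m,k}=\frac\sigma H\big(\Phi_{m,k}[V_\cdot(\pi^*)]-V_{\theta_k}(\pi^*)\big)-\mathrm{edge}_k(f_{m,k}).$$

*One team.* Condition on all the coins and observations of teams $1,\dots,m-1$. These teams receive no information from later teams or from step 3 of Algorithm 2. The conditioning therefore fixes all the forecasts $\Phi_{m,k}$ and the open set $\mathcal K_m$, while each root gambler of team $m$ still satisfies (∗). Lemma 4.3, averaged over $h$, and the concavity of the edge give

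$$\mathbb E\sum_{k\in\mathcal K_m}\Gamma_{m,k}\le\sigma\epsilon K+1.$$

Now remove the conditioning. The variable $\Gamma_{m,k}$ is determined before episode $k$ is offered. Independently of it, $k\in\mathcal K_m$ with probability $(1-q)^{m-1}\ge1/2$, which does not depend on $k$. Hence $\mathbb E\sum_{k}\Gamma_{m,k}\le2\sigma\epsilon K+2$.

*Conclusion.* Sum (6) over $k$ and multiply by $H/(\sigma\bar m)$. Episodes taken by teams add at most $\bar mqHK$ to the expected regret. Thus

$$\mathbb E[\mathcal R_K^{\mathcal H}]\le H\Big(\frac{dK}{\sigma\bar m}+\sigma K+2\epsilon K+\frac2\sigma+\bar mqK\Big)\le6\epsilon HK.\qquad∎$$

## Appendix B: Unknown stochastic transitions

*Proof of Theorem 4.1.* Define $\epsilon$ by

$$K=L^{63(\Lambda+1)}H^4(SA)^{2D+4}N\epsilon^{-9}.$$

Since $D\le\sqrt\Lambda+1$, it suffices to prove regret at most $12\epsilon HK$. This is trivial unless $\epsilon\le1/2$, which we assume.

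Let $K_0$ be the least power of two that meets the condition of Theorem 4.2 for $S+1$ states, with the present $L$ and $\epsilon$. Let $n_0=\lceil2HSLK_0/\epsilon^2\rceil$. Replacing $S$ by $S+1$ raises that condition by a factor of at most $2^{4\Lambda+5}$. Since $2^{4\Lambda+9}L\le L^{3(\Lambda+1)}$, we get

$$K\ge2HSA\,n_0/\epsilon.\tag{7}$$

**The algorithm.** Use blocks of $K_0$ episodes. At the start of a block, a stochastic triple is *known* if it has been played at least $n_0$ times. Its estimate $\hat p$ is the empirical distribution of its first $n_0$ transitions.

Run a fresh copy of Algorithm 2 in the block. Give it the kernel that equals $\hat p$ on known triples and sends all other stochastic triples to a new state $\bot$. This state is absorbing at every step and has zero loss. If an unknown triple is played, the episode *escapes*: report $\bot$ and zero losses from the next step on, and finish the real episode arbitrarily. Play arbitrarily in a final incomplete block.

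**Accuracy of the estimates.** Okamoto's inequality states that the mean $\hat p$ of $n$ independent Bernoulli$(p)$ variables satisfies $\Pr[|\sqrt{\hat p}-\sqrt p|>y]\le2e^{-ny^2}$. Take $y^2=2L/n_0$ and apply a union bound. With probability at least $1-\delta/3$, every estimate has Hellinger affinity

$$\sum_{s'}\sqrt{\hat p(s')\,p^{\rm stat}(s')}\ge1-SL/n_0.$$

**One block.** Condition on the past at the start of a block whose estimates satisfy this inequality. The reported process differs from the one assumed by Algorithm 2 only in using $p^{\rm stat}$ instead of $\hat p$ on known triples.

A block has at most $HK_0$ transitions. By induction over them, the two transcript laws have affinity at least $1-HK_0SL/n_0\ge1-\epsilon^2/2$. Total variation is at most $\sqrt{1-\text{affinity}^2}$, so it is at most $\epsilon$. The same bound holds when a fixed policy is played throughout the block.

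Let $\pi^\circ$ be the best policy for all $K$ episodes. Sending its trajectory to $\bot$ cannot increase its loss. Apply Theorem 4.2, and change measure once for the learner and once for $\pi^\circ$. The conditional expected reported loss of the block is then at most

$$\sum_{k\in\text{block}}V_k(\pi^\circ)+8\epsilon HK_0.$$

**Summing the blocks.** Four further terms arise, and by (7) each is at most $\epsilon HK$.

1. By the Azuma–Hoeffding inequality, the total reported loss exceeds the sum of its conditional expectations by at most $H\sqrt{KK_0L}$, except with probability $e^{-2L}\le\delta/3$.
2. Likewise, $\sum_kV_k(\pi^k)$ exceeds the realized loss by at most $H\sqrt{KL}$, except with probability $\delta/3$.
3. Each triple causes at most $n_0+K_0\le2n_0$ escapes. So the unreported loss in complete blocks is at most $2H^2SAn_0$.
4. The incomplete block costs at most $HK_0$.

The regret is therefore at most $12\epsilon HK$ with probability at least $1-\delta$. ∎

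## Appendix C: Lower bound

*Proof of Theorem 6.1.* We give one random instance for each term of the maximum. In both, only step $H$ has nonzero losses, and some history-dependent policy has zero loss. Averaging then gives a fixed instance.

**The term $S^\Lambda$.** Let stochastic steps leave the state unchanged. Draw a uniformly random function $\phi:[S]^\Lambda\to\{1,2\}$. For each episode, draw $o\in[S]^\Lambda$ uniformly and independently. The $j$-th adversarial step sends every state-action pair to $o_j$. At step $H$, action $\phi(o)$ has loss $0$ and all other actions have loss $1$.

The policy that reads $o$ from its history and plays $\phi(o)$ has zero loss. If $K\le S^\Lambda/2$, then in each episode $o$ is new with probability at least $1/2$. In that case the learner's expected loss is at least $1/2$. So the expected regret is at least $K/4$.

**The second term.** Let $w=\min\{\lfloor S/2\rfloor,A\}$. Use states $(y,\xi)\in[w]\times\{0,1\}$, and start at $(1,0)$. At a stochastic step, action $a$ moves $(y,\xi)$ to $(\min\{a,w\},\xi)$.

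A *secret* assigns a pair $(y_h,a_h)\in[w]\times[A]$ to each $h\in\mathbf\Lambda\cup\{H\}$, with $y_h=1$ unless $h-1$ is a stochastic step. There are $w^GA^{\Lambda+1}$ secrets. Draw one uniformly.

In each episode a hidden *mask* starts at $0$, and is replaced by a fresh uniform bit at each adversarial step. A state is *alive* if $\xi$ equals the current mask. Adversarial step $h$ leads to a state $(1,\xi')$. The bit $\xi'$ equals the new mask exactly when the current state is alive and $(y,a)=(y_h,a_h)$. At step $H$, the loss is $0$ if the state is alive and $(y,a)=(y_H,a_H)$, and $1$ otherwise. A policy that plays the secret has zero loss.

The observed bits are independent and uniform, whatever the secret and the actions. Until its first zero loss, the learner can therefore be coupled with a run in which every final loss is $1$, and that run is independent of the secret. Each episode tries one secret. If $K\le w^GA^{\Lambda+1}/2$, then with probability at least $1/2$ the learner never tries the right one. Its expected regret is then at least $K/2$. ∎
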